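\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,fullpage}
\usepackage[round]{natbib}
\newcommand{\E}{\mathbb E}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\begin{document}
\title{\textsc{Discounts That Make Prompt Truthfulness the Only Equilibrium Outcome of a Prediction Forum}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Experts take turns predicting an outcome and are paid by a discounted market scoring rule. Ban (2018) argued that a discount which makes every Alice-Bob-Alice subgame truthful gives the whole forum a truthful equilibrium. We show that this can fail when experts keep receiving signals, and we replace it with stronger results. We retain the assumption that a truthful prediction identifies the signal behind it.

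For normal signals and the logarithmic rule, explicit matrix inequalities characterize the discounts that admit a truthful Nash equilibrium, even when experts may announce arbitrary densities. With three or more experts, this equilibrium uses unscored comments off the path. With two experts and a closing turn that brings no new signal, strict inequalities make truthful play the \emph{only} Nash outcome. For any number of experts, we redistribute the payments at no cost to the market maker. A steep enough geometric discount then makes truthful play the only Nash outcome, protects it against coalitions, and lets each expert guarantee her truthful reward. This last result covers normal signals under the logarithmic or quadratic rule, and finitely-valued signals under every bounded strictly proper rule.
\end{abstract}

\section{Introduction}

The organizer of a forecasting forum wants each published prediction to be the best that the available information allows. An expert who will speak again may want something else. If she misleads her colleagues today, she can be paid tomorrow for correcting them.

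\citet{Ban} proposed to remove this incentive by \emph{discounting}. Prediction $p_t$ earns $k_tS(p_t,X)-k_{t-1}S(p_{t-1},X)$, where $S$ is a proper scoring rule, $X$ is the outcome and $k_t$ decreases. He computed the discount needed in the normal Alice-Bob-Alice game, in which Alice speaks before and after Bob. His general theorem (Theorem 15 of the arXiv version) asserts that any forum is truthful and prompt if the discount makes all its Alice-Bob-Alice subgames so.

We ask two questions. Exactly which discounts support truthfulness in a long forum? And can a discount rule out every other equilibrium outcome?

\subsection{The Problem with Subgames}

A lie may do its damage long after the liar's next turn.

\begin{example}\label{ex:late}
Let $X=Z_1+\dots+Z_5$, with independent standard normal terms. Use the logarithmic rule and any discount. Fix a number $L$.
\begin{itemize}
\item At turn 1, Alice sees $Y_1=Z_1$ and predicts.
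\item At turn 2, Bob sees $Y_2=Z_1+Z_2$ and predicts.
\item At turn 3, Alice sees $Y_3=Z_1+Z_2+Z_3$ and predicts.
\item At turn 4, Bob sees $Y_4=Z_1+\dots+Z_4-LZ_1$ and predicts.
\item At turn 5, Alice predicts once more.
\end{itemize}
The first four truthful predictions have means $Y_1,Y_2,Y_3,Y_4+LY_1$ and variances $4,3,2,1$. None of them uses the prediction immediately before it, so all three Alice-Bob-Alice subgames are truthful.

Yet suppose Alice adds $c$ to her first mean and is honest afterwards. This costs her $k_1c^2/8$ in expectation. Bob's last mean is then wrong by $Lc$, and correcting it earns her $k_4L^2c^2/2$. The lie pays whenever $4k_4L^2>k_1$.
\end{example}

The reduction to subgames therefore fails for every discount. Alice's honest prediction at turn 3 does not undo her lie, because Bob attributes the correction to her new signal.

There is a second difficulty. Ban's calculations consider an expert who announces the posterior of a false signal. In a market she can also stay silent, misstate her confidence, or announce a mixture of distant posteriors. Such a mixture is cheap under the logarithmic rule, and it can be very costly for a successor who guesses the wrong component.

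\subsection{Goals of the Mechanism}

We want to keep the bounded loss of the market maker and to obtain the following.
\begin{enumerate}
\item \textsc{Prompt truthfulness}: In some equilibrium, each prediction is the posterior given all signals so far, although experts are free to announce any distribution.
\item \textsc{Uniqueness}: Every Nash equilibrium has this outcome. Hence so does every perfect Bayesian equilibrium.
\item \textsc{Safety}: An honest expert can secure her truthful expected reward even if the others are irrational or hostile.
\item \textsc{Coalition-proofness}: No group can raise its total expected reward by deviating together.
\end{enumerate}

\subsection{Our Results}

Throughout, the schedule is fixed, the model is common knowledge, and inferences are invertible (Section \ref{sec:inference}).

\begin{enumerate}
\item \textsc{An exact criterion} (Theorem \ref{thm:criterion}). In a normal forum with the logarithmic rule, a discount admits a truthful Nash equilibrium if and only if certain explicit quadratic forms are nonnegative. With three or more experts, the ``if'' direction lets experts attach unscored comments to predictions off the equilibrium path.

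\item \textsc{Uniqueness under the same condition} (Theorem \ref{thm:two}). Suppose such a forum has two experts and its last turn brings no new signal. If the criterion holds strictly, truthfulness is safe and is the only Nash outcome. In particular, Ban's Alice-Bob-Alice threshold for existence is also the threshold for uniqueness.

\item \textsc{All four goals for any number of experts} (Theorem \ref{thm:main}). With three experts, Ban's payments may fail to give uniqueness under any discount. We change who pays for each prediction and call the result \emph{shared discounting}. With a steep enough geometric discount it meets all four goals in every \emph{stable} forum, and approximate equilibria are approximately truthful. Stable forums include normal forums under the logarithmic or quadratic rule, and forums with finitely-valued signals under any bounded strictly proper rule.
\end{enumerate}

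The main tool is Lemma \ref{lem:transfer}. It converts arbitrary densities into estimates of the mean and back again, without losing any constant factor. Table \ref{tab} summarizes the guarantees.

\begin{table}[tb]
\centering\small
\caption{Guarantees. A dash means that the property is not claimed.}\label{tab}
\begin{tabular}{llcccc}
\toprule
Forum & Discount & Truthful & Unique & Safe & Coalition-proof\\
\midrule
Normal, logarithmic & criterion (exact) & \checkmark & -- & -- & --\\
Same, two experts, idle last turn & strict criterion & \checkmark & \checkmark & \checkmark & \checkmark\\
Stable, plain payments & steep geometric & \checkmark & -- & -- & --\\
Stable, shared payments & steep geometric & \checkmark & \checkmark & \checkmark & \checkmark\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related Literature}

Market scoring rules are due to \citet{Hanson}. The closest work is \citet{Ban}, from which we take the mechanism and the observation that one expert's gain from lying is another's loss.

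Uniqueness was previously known for favorable information structures. \citet{Chen} prove it for the logarithmic rule with conditionally independent signals. They also introduce a different discounted rule, under which equilibrium prices converge to the fully revealing price. \citet{CW} prove immediate aggregation in all equilibria when finite signals are strict strong substitutes. We assume neither conditional independence nor substitutability.

\citet{KS} and \citet{ACWX} compute optimal signaling in finite Alice-Bob-Alice games, using their constant-sum structure. \citet{GW} obtain dominant strategies in a different model of beliefs, with a loss that grows with the number of experts.

Several ingredients come from elsewhere. Lemma \ref{lem:A} is a form of the mismatched estimation identity of \citet{Verdu}. Lemma \ref{lem:B} is the Girsanov likelihood bound familiar from diffusion models \citep{Song}. The linear step in Proposition \ref{prop:defence} is a finite-dimensional case of interpolation in nest algebras \citep{KMT}. We prove the versions we use. Charging a forecaster's score to her competitors is the idea behind the competitive scoring rules of \citet{KG}.

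Section \ref{sec:model} sets up the model. Section \ref{sec:which} treats normal forums, and Section \ref{sec:shared} treats shared discounting. Section \ref{sec:discussion} describes the limits of the results. The longer proofs are in the Appendix.

\section{Problem Formulation}\label{sec:model}

\subsection{Basics}

There are $n\ge2$ risk-neutral experts and $T\ge2$ turns. Turn $t$ belongs to its \emph{speaker} $i(t)$, and $T_i$ is the set of turns of expert $i$. Nobody speaks twice in a row.

Before turn $t$, a signal $Y_t$ arrives. It has a public part, seen by all, and a private part, seen by the speaker. Either part may be absent, and the turn is \emph{idle} if both are. The joint law of the outcome $X$ and of $Y=(Y_1,\dots,Y_T)$ is common knowledge. Let $P_t$ be the law of $X$ given $Y_1,\dots,Y_t$, and let $p_0=P_0=\pi$ be the prior.

The speaker publicly announces a distribution $p_t$, possibly at random. Silence means $p_t=p_{t-1}$. The forum may also allow her to add an unscored public \emph{comment}. All results hold with or without comments, except where Theorem \ref{thm:criterion} says otherwise. Play is \emph{truthful} if $p_t=P_t$ almost surely for every $t$. This includes promptness.

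The rule $S$ is strictly proper on a convex class of distributions containing the posteriors, and each $\E S(P_t,X)$ is finite. Write $S(p,P)=\E_{X\sim P}S(p,X)$ and
\[
d(P,p)=S(P,P)-S(p,P)\ge0 .
\]
For the logarithmic rule, $d(P,p)=\KL(P\|p)$. For the quadratic rule, $d(P,p)=\|P-p\|_2^2$.

\subsection{Inferences from Predictions}\label{sec:inference}

Following Ban, we assume that inferences are \emph{invertible}: $P_t$, the earlier signals and the public part of $Y_t$ together determine the private part of $Y_t$. Thus a speaker whose predecessors were truthful can compute $P_t$.

In a \emph{normal forum}, $X$ and the signal coordinates are jointly normal, centered, with nonsingular covariance, and each private part is one real number. Then
\[
P_t=N(m_t(Y),v_t),
\]
where $m_t$ is a linear function of the first $t$ signals and $v_0\ge\dots\ge v_T>0$. Invertibility means that $m_t$ gives a nonzero coefficient to the private part of $Y_t$, when there is one.

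For a set $C$ of experts, let $T_C$ be their turns. Let $V_C$ be the space of signal vectors that vanish outside their private coordinates. If $u\in V_C$ and $m_t(u)=0$ for all $t\in T_C$ with $t<s$, invertibility shows inductively that $u$ vanishes before turn $s$. So for $s\notin T_C$ there are coefficients $B_{st}$ with
\begin{equation}\label{eq:rep}
m_s(u)=\sum_{t\in T_C,\ t<s}B_{st}\,m_t(u)\qquad(u\in V_C).
\end{equation}
For any such coefficients, the linear function $\ell_s=m_s-\sum_tB_{st}m_t$ depends only on signals up to turn $s$, and not on the private signals of $C$.

\subsection{Rewards and Regret}

A \emph{discount} is a sequence $k_0\ge\dots\ge k_T>0$. The author of $p_t$ receives $k_tS(p_t,X)$, and the first speaker pays $k_0S(\pi,X)$. For $1\le t<T$, the amount $k_tS(p_t,X)$ is charged in one of two ways.
\begin{itemize}
\item \textsc{Plain discounting} (Ban's mechanism): the next speaker pays all of it.
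\item \textsc{Shared discounting}: the next speaker pays $k_{t+1}S(p_t,X)$. The remaining $(k_t-k_{t+1})S(p_t,X)$ is paid in equal parts by the $n-1$ experts other than the author.
\end{itemize}
The two schemes coincide when $n=2$. In both, the market maker pays $k_TS(p_T,X)-k_0S(\pi,X)$ in total.

Predictions are \emph{adapted} if each $p_t$ depends only on $Y_1,\dots,Y_t$ and on randomness independent of $(X,Y)$. Every strategy profile produces adapted predictions. Let $H_t$ be the $\sigma$-field generated by $Y_1,\dots,Y_t$ and all that randomness. Given $H_t$, the outcome has law $P_t$. Hence the \emph{error}
\[
D_t=\E\,d(P_t,p_t)
\]
equals $\E S(P_t,X)-\E S(p_t,X)$. The \emph{regret} of expert $i$ is her expected reward under truthful play minus her actual expected reward. It is
\begin{equation}\label{eq:regret}
R_i=\sum_{t=1}^T w_{it}D_t,\qquad\text{and}\qquad \sum_iR_i=k_TD_T\ge0 .
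\end{equation}
Here $w_{it}=k_t$ for $t\in T_i$. For $t\notin T_i$, the weight $w_{it}\in[-k_t,0]$ is minus the multiple of $S(p_t,X)$ that $i$ pays. If one of her own errors is infinite we set $R_i=+\infty$, and we use $0\cdot\infty=0$.

In an \emph{$\epsilon$-equilibrium}, no expert can lower her regret by more than $\epsilon$. A Nash equilibrium is the case $\epsilon=0$.

A strategy of $i$ is \emph{safe} if it is truthful after truthful predictions and gives $R_i\le0$ against all adapted predictions of the others whose errors before turn $T$ are finite. A truthful profile is \emph{coalition-proof} if no group can make its total regret negative by switching to other adapted predictions with finite errors. This allows the group to pool past signals and transfer money. By \eqref{eq:regret}, a profile of safe strategies is coalition-proof.

\begin{remark}\label{rem:finite}
Infinite errors play no role in our uniqueness proofs. Always predicting $\pi$ keeps an expert's own errors finite, so all errors are finite in an $\epsilon$-equilibrium. Suppose $w_{js}<0$ for all $s\notin T_j$ with $s<T$. Consider a deviation by $j$ whose own errors are finite as long as all earlier errors are. Then all errors before turn $T$ remain finite under it. Otherwise $j$ could follow the deviation until the first infinite error, predict $\pi$ afterwards, and have regret $-\infty$.
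\end{remark}

\section{Which Discounts Are Truthful?}\label{sec:which}

In this section the forum is normal and $S$ is logarithmic. Any density may be announced.

\subsection{From Densities to Means}

If $p_t$ is normal with the correct variance and its mean is off by $\eps_t$, then $2v_tD_t=\E\eps_t^2$. A successor who believes such predictions inherits a linear combination of their mistakes. The next lemma shows that she can do equally well against arbitrary densities.

\begin{lemma}\label{lem:transfer}
To every adapted sequence of predictions one can attach random variables $\eps_1,\dots,\eps_T$, on a common probability space, with the following properties.
\begin{enumerate}
\item[(a)] $\E\eps_t^2\le 2v_tD_t$ for every $t$.
\item[(b)] For each identity $m_s=\ell_s+\sum_{t<s}B_{st}m_t$ between linear functions, there is a rule for turn $s$ that uses only $\ell_s(Y)$ and the $p_t$ with $B_{st}\ne0$. Whenever $p_s$ follows this rule,
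\[
2v_sD_s\le\E\Bigl(\sum_{t<s}B_{st}\eps_t\Bigr)^2 .
\]
\item[(c)] If those $p_t$ equal $N(\hat m_t,v_t)$, the rule predicts $N\bigl(\ell_s(Y)+\sum_tB_{st}\hat m_t,\,v_s\bigr)$.
\end{enumerate}
\end{lemma}

\begin{proof}
See Appendix \ref{app:transfer}.
\end{proof}

The same variables $\eps_t$ serve all turns. Consequently, quadratic inequalities between mistakes in the mean carry over to inequalities between errors.

\begin{proposition}\label{prop:defence}
Fix an expert $i$ and numbers $a_t$ that are nonnegative on $T_i$ and nonpositive elsewhere. Suppose that $\sum_{t\le\tau}a_tm_t(u)^2/v_t\ge0$ for all $\tau$ and all $u\in V_i$. Then there are rules for the turns $s\notin T_i$ that use only $i$'s earlier predictions and the signals so far other than her private ones, and that satisfy the following.
\begin{enumerate}
\item[(a)] If $i$'s predictions are adapted and her errors up to turn $\tau$ are finite, then all errors up to $\tau$ are finite and $\sum_{t\le\tau}a_tD_t\ge0$.
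\item[(b)] If her earlier predictions are $N(m_t(\hat y),v_t)$ for some $\hat y\in Y+V_i$, the rule for turn $s$ predicts $N(m_s(\hat y),v_s)$.
\end{enumerate}
\end{proposition}

\begin{proof}
See Appendix \ref{app:defence}.
\end{proof}

\subsection{The Criterion}

For $u\in V_i$, define
\[
Q_{i\tau}(u)=\sum_{t\le\tau}w_{it}\,\frac{m_t(u)^2}{v_t}.
\]
This is twice the regret that $i$ accumulates on the first $\tau$ predictions if she consistently pretends that her signals are shifted by $u$, and is believed.

\begin{theorem}\label{thm:criterion}
Consider a normal forum with the logarithmic rule and plain or shared discounting. If $n\ge3$, allow comments. A Nash equilibrium with truthful play exists if and only if
\begin{equation}\label{eq:criterion}
Q_{i\tau}(u)\ge0\qquad\text{for all experts $i$, all turns $\tau$ and all }u\in V_i .
\end{equation}
The condition is necessary whether or not comments are allowed.
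\end{theorem}

\begin{proof}
See Appendix \ref{app:criterion}.
\end{proof}

Each $Q_{i\tau}$ is linear in $k$, so \eqref{eq:criterion} is a system of at most $nT$ linear matrix inequalities. The mildest effective discount, measured by $k_1/k_T$, is therefore the solution of a semidefinite program. The program is feasible by Proposition \ref{prop:stable} and Theorem \ref{thm:main} below. Setting $k_t=1$ gives the exact condition for Hanson's undiscounted market.

In Example \ref{ex:late}, a unit shift of $Y_1$ gives $Q_{\mathrm{Alice},4}=k_1/4-k_4L^2$. So when the lie pays, no Nash equilibrium is truthful, whatever Bob does off the path.

\subsection{Two Experts}

We say that \eqref{eq:criterion} holds \emph{strictly} if $Q_{i\tau}(u)>0$ whenever $(m_1(u),\dots,m_\tau(u))\ne0$.

\begin{theorem}\label{thm:two}
Consider a normal forum with the logarithmic rule, two experts and an idle last turn. If \eqref{eq:criterion} holds strictly, each expert has a safe strategy, and play is truthful in every Nash equilibrium.
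\end{theorem}

\begin{proof}
See Appendix \ref{app:two}.
\end{proof}

\begin{corollary}\label{cor:aba}
In the normal Alice-Bob-Alice game with the logarithmic rule, turn 3 being idle, let $\beta=m_2(u)/m_1(u)$ for a nonzero shift $u$ of Alice's signal. A truthful Nash equilibrium exists if and only if
\[
k_1/k_2\ \ge\ \beta^2v_1/v_2 .
\]
If the inequality is strict, every Nash equilibrium is truthful.
\end{corollary}

\begin{proof}
Normalize $m_1(u)=1$. Alice's three forms are $k_1/v_1$, then $k_1/v_1-k_2\beta^2/v_2$, then the latter plus $k_3\beta^2/v_2$. A shift $u'$ of Bob's signal has $m_1(u')=0$, so his forms are $0$ at $\tau=1$ and $k_2m_2(u')^2/v_2$ afterwards. Apply Theorems \ref{thm:criterion} and \ref{thm:two}.
\end{proof}

In Ban's parametrization, $\beta^2v_1/v_2$ is the bound of his Proposition 13, with the later discount factor taken at Bob's turn. That bound was derived to deter false signal values. The corollary shows that it deters all other announcements too, and that exceeding it eliminates all other equilibrium outcomes.

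\section{A Mechanism for Any Number of Experts}\label{sec:shared}

\subsection{Why Share the Payments?}

Under plain discounting, an expert profits from errors only when they immediately precede her own turn. Other experts can therefore threaten her.

\begin{example}\label{ex:threat}
Let $b,g,h,z$ be independent standard normals, let $X=b+g+z$, and use the logarithmic rule with any plain discount. Alice opens with an idle turn. Carol then sees $b+h$ and predicts. Bob sees $b$ and predicts. Finally Alice sees $g+h$ and predicts.

Consider these strategies. Alice opens with $N(c,3)$ instead of the prior $N(0,3)$. Carol is truthful if Alice does so, and predicts $\pi$ otherwise. Bob always predicts $P_3=N(b,2)$. Alice closes with her posterior.

Carol and Bob speak once and are truthful on the path, so they are best responding. Any other opening saves Alice at most $k_1c^2/6$. It also deprives her of $h$, raising her final variance from $1$ to $3/2$ and costing her $\frac12k_4\log\frac32$. For small $c\ne0$, this is an untruthful Nash equilibrium.
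\end{example}

With a strictly decreasing discount, sharing makes every error before the last turn benefit every other expert. Someone who withholds information must then compensate those who need it.

\subsection{Stable Forums}

A forum with its scoring rule is \emph{$K$-stable}, for $K\ge1$, if every turn $s$ has a \emph{cautious rule}. This is a rule that uses only the speaker's signals, the public signals and the other experts' earlier predictions, and that guarantees
\begin{equation}\label{eq:stable}
D_s\le K\sum_{t<s,\ t\notin T_{i(s)}}D_t
\end{equation}
whenever the earlier predictions are adapted. In particular, a cautious rule is truthful after truthful predictions.

\begin{proposition}\label{prop:stable}
Each of the following invertible forums is $K$-stable for some $K$.
\begin{enumerate}
\item[(a)] A normal forum with the logarithmic rule. One may take $K=\max\{1,\max_s\sum_tB_{st}^2v_t/v_s\}$, where $B_{st}$ satisfies \eqref{eq:rep} with $C$ the set of all experts except $i(s)$.
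\item[(b)] A normal forum with the quadratic rule.
\item[(c)] A forum with finitely-valued signals and any strictly proper rule for which $d$ is finite between the possible posteriors. This includes all bounded strictly proper rules.
\end{enumerate}
\end{proposition}

\begin{proof}
See Appendix \ref{app:stable}.
\end{proof}

\subsection{Shared Discounting}

\begin{theorem}\label{thm:main}
Let a forum with $n$ experts be $K$-stable, and let $k_t=\delta^t$ with $0<\delta\le1/(3nK)$.
\begin{enumerate}
\item[(a)] Under plain or shared discounting, the cautious rules form a Nash equilibrium with truthful play. A lone deviator $i$ has regret at least $\frac34\sum_{t\in T_i}k_tD_t$.
\item[(b)] Under shared discounting, each expert's cautious rules form a safe strategy, and the equilibrium is coalition-proof.
\item[(c)] Under shared discounting, every $\epsilon$-equilibrium satisfies
\[
k_tD_t\le n(2n+1)^t\,\epsilon\qquad(1\le t\le T).
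\]
In particular, play is truthful in every Nash equilibrium.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix \ref{app:main}.
\end{proof}

\begin{remark}
Geometric decay with ratio of order $1/K$ cannot be avoided in general, even for existence. Let two experts alternate under the logarithmic rule. Take independent standard normals $Z_t$, put $M_t=Z_1+\dots+Z_t$ and $X=M_{T+1}$, and give the speaker the private signal $Y_t=M_t-LM_{t-1}$, where $L\ge1$. Then $m_t(Y)=M_t$ and $v_t=T-t+1$, so the forum is $K$-stable with $K=2L^2$. For $t\le T-2$, apply \eqref{eq:criterion} to a shift of $Y_t$ with $\tau=t+1$. It gives $k_t/v_t\ge L^2k_{t+1}/v_{t+1}$, and hence $k_{t+1}/k_t\le2/K$.
\end{remark}

\section{Discussion}\label{sec:discussion}

\subsection{Conclusions}

The discount that a forum needs depends on the entire future of a lie. For normal forums with the logarithmic rule, Theorem \ref{thm:criterion} measures that future exactly. Theorems \ref{thm:two} and \ref{thm:main} then give the organizer a stronger assurance than the existence of a good equilibrium: under their hypotheses, no other outcome is an equilibrium outcome. Sharing changes only transfers among the experts, so the market maker's loss bound is unaffected.

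\subsection{Limits of the Results}

Our existence results concern Nash equilibrium. In Theorem \ref{thm:criterion}, experts take at face value all predictions that some signals could explain, as they do in Ban's analysis. We do not claim that their responses to other predictions are sequentially rational. The uniqueness results apply to every refinement of Nash equilibrium.

The organizer must know the model to use \eqref{eq:criterion}, or an upper bound on $K$ to use Theorem \ref{thm:main}.

Finally, invertibility matters even for normal signals. Let $a,g,h,z$ be independent standard normals and $X=a+g+z$. In an Alice-Bob-Alice game with the logarithmic rule, let Alice see $(a,h)$ and Bob see $g+h$. Her truthful prediction $N(a,2)$ conceals $h$. Suppose she announces the mean $a+ch$ and Bob believes her. She loses $k_1c^2/4$, while Bob's mean squared error rises by $c+c^2$, which earns her $k_2(c+c^2)/3$. For small $c>0$ this is profitable under every discount.

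\appendix

\section{Proof of Lemma \ref{lem:transfer}}\label{app:transfer}

We begin with two lemmas about a single prediction. Fix $v>0$. For a measurable \emph{estimator} $\mu:\mathbb R\times(0,1)\to\mathbb R$, define its risk at $m$ by
\[
\mathcal R_v(\mu,m)=\int_0^1\E_{Z\sim N(m,v/\theta)}\bigl(\mu(Z,\theta)-m\bigr)^2\,d\theta .
\]
Let $\varphi_r$ be the density of $N(0,r)$.

\begin{lemma}\label{lem:A}
For a density $p$, put $f_r=p*\varphi_r$ and
\[
\mu(z,\theta)=z+\frac v\theta\,\frac{f_r'(z)}{f_r(z)},\qquad r=\frac{v(1-\theta)}\theta .
\]
Then $\mathcal R_v(\mu,m)\le2v\,\KL(N(m,v)\|p)$ for every $m$. For each $\theta$, the estimator grows at most linearly in $z$. If $p=N(\hat m,v)$, then $\mu\equiv\hat m$.
\end{lemma}

\begin{proof}
The last claim follows by substitution, since $v+r=v/\theta$.

All bounds in this paragraph are locally uniform in $r>0$. Since $p$ gives positive mass to some bounded interval, $ce^{-Cz^2}\le f_r(z)\le(2\pi r)^{-1/2}$ for some $c,C>0$. Let $\nu_z$ be the probability measure proportional to $\varphi_r(z-x)p(x)\,dx$. Jensen's inequality gives
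\[
\int\frac{(z-x)^2}{2r}\,d\nu_z\le\log\int e^{(z-x)^2/2r}\,d\nu_z=\log\frac{(2\pi r)^{-1/2}}{f_r(z)}=O(1+z^2).
\]
Now $f_r'/f_r=-r^{-1}\int(z-x)\,d\nu_z$ and $f_r''/f_r=r^{-2}\int(z-x)^2d\nu_z-r^{-1}$. These are therefore $O(1+|z|)$ and $O(1+z^2)$. This proves the growth claim and justifies the differentiation and integration by parts below.

Let $g_r$ be the density of $N(m,v+r)$ and let $F(r)=\KL(g_r\|f_r)$. Write $\alpha=g_r'/g_r$ and $\sigma=f_r'/f_r$. Both densities satisfy the heat equation $\partial_r=\frac12\partial_z^2$, so
\begin{align*}
F'(r)&=\tfrac12\int g_r''\log\frac{g_r}{f_r}-\tfrac12\int g_r(\sigma'+\sigma^2)\\
&=-\tfrac12\int g_r\alpha(\alpha-\sigma)+\tfrac12\int g_r\alpha\sigma-\tfrac12\int g_r\sigma^2
=-\tfrac12\int g_r(\sigma-\alpha)^2 .
\end{align*}
By data processing, $0\le F(r)\le\KL(N(m,v)\|p)$. Hence
\[
\tfrac12\int_0^\infty\!\!\int g_r(\sigma-\alpha)^2\,dz\,dr\le\KL(N(m,v)\|p).
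\]
Finally, $\sigma-\alpha=\theta(\mu-m)/v$ and $|dr|=v\,d\theta/\theta^2$. So the left side equals $\mathcal R_v(\mu,m)/(2v)$.
\end{proof}

\begin{lemma}\label{lem:B}
For every estimator $\mu$ there is a density $q$ such that $2v\,\KL(N(m,v)\|q)\le\mathcal R_v(\mu,m)$ for every $m$. If $\mu$ depends measurably on a parameter, so does $q$.
\end{lemma}

\begin{proof}
Let $\mathsf P_m$ be the law of the path $\xi_\theta=m\theta+\sqrt v\,W_\theta$, $0\le\theta\le1$, where $W$ is a standard Brownian motion. These laws are mutually equivalent, with
\[
\Lambda_m:=\frac{d\mathsf P_m}{d\mathsf P_0}=\exp\Bigl(\frac{m\xi_1}v-\frac{m^2}{2v}\Bigr).
\]
Put $b_\theta=\mu(\xi_\theta/\theta,\theta)$. Under $\mathsf P_m$ we have $\xi_\theta/\theta\sim N(m,v/\theta)$, so $\mathcal R_v(\mu,m)=\E_m\int_0^1(b_\theta-m)^2d\theta$.

If $\int_0^1b_\theta^2\,d\theta=\infty$ with positive $\mathsf P_0$-probability, all risks are infinite and we take $q=\varphi_v$. Otherwise define
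\[
\Lambda=\exp\Bigl(\frac1v\int_0^1b_\theta\,d\xi_\theta-\frac1{2v}\int_0^1b_\theta^2\,d\theta\Bigr).
\]
Under $\mathsf P_0$ this is the terminal value of a positive local martingale started at $1$, so $0<\E_0\Lambda\le1$. Let $q$ be the density of $\xi_1$ under the probability measure $(\Lambda/\E_0\Lambda)\,\mathsf P_0$.

Under $\mathsf P_m$,
\[
\log\frac{\Lambda_m}\Lambda=\frac1{\sqrt v}\int_0^1(m-b_\theta)\,dW_\theta+\frac1{2v}\int_0^1(b_\theta-m)^2d\theta .
\]
If the risk at $m$ is finite, the stochastic integral has mean zero. Data processing then gives
\[
\KL(N(m,v)\|q)\le\E_m\log\frac{\Lambda_m\,\E_0\Lambda}{\Lambda}\le\frac{\mathcal R_v(\mu,m)}{2v}.
\]
Measurability follows because stochastic integrals of jointly measurable families of integrands have jointly measurable versions \citep{SY}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:transfer}]
Let $\Theta$ be uniform on $(0,1)$ and let $W$ be a standard Brownian motion, independent of each other and of everything in the forum. Define
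\[
Z_t=X+\sqrt{(1-\Theta)/\Theta}\;W(v_t).
\]
Given $H_t$ and $\Theta$, the variable $Z_t$ has law $N(m_t(Y),v_t/\Theta)$. Let $\mu_t$ be the estimator that Lemma \ref{lem:A} assigns to $p_t$ with $v=v_t$, and set
\[
\eps_t=\mu_t(Z_t,\Theta)-m_t(Y).
\]
Since $p_t$ is $H_t$-measurable, $\E[\eps_t^2\mid H_t]=\mathcal R_{v_t}(\mu_t,m_t(Y))$. Lemma \ref{lem:A} gives (a).

For (b), form the estimator
\[
\bar\mu(z,\theta)=\ell_s(Y)+\sum_{t<s}B_{st}\,\E_G\,\mu_t\Bigl(z+G\sqrt{(v_t-v_s)(1-\theta)/\theta},\ \theta\Bigr),
\]
where $\E_G$ averages only over a standard normal $G$. These averages exist by linear growth. The rule is to announce the density that Lemma \ref{lem:B} assigns to $\bar\mu$ with $v=v_s$.

For $t<s$ we have $v_t\ge v_s$, and the increment $W(v_t)-W(v_s)$ is independent of $(H_s,\Theta,Z_s)$. Together with the identity $m_s=\ell_s+\sum_tB_{st}m_t$, this gives
\[
\bar\mu(Z_s,\Theta)-m_s(Y)=\E\Bigl[\sum_{t<s}B_{st}\eps_t\Bigm|H_s,\Theta,Z_s\Bigr].
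\]
Apply Lemma \ref{lem:B} conditionally on $H_s$, and then Jensen's inequality:
\[
2v_sD_s\le\E\bigl(\bar\mu(Z_s,\Theta)-m_s(Y)\bigr)^2\le\E\Bigl(\sum_{t<s}B_{st}\eps_t\Bigr)^2 .
\]

In case (c), $\bar\mu$ is the constant $\hat m=\ell_s(Y)+\sum_tB_{st}\hat m_t$. Its risk at $\hat m$ is zero, so Lemma \ref{lem:B} forces the announced distribution to be $N(\hat m,v_s)$.
\end{proof}

\section{Proof of Proposition \ref{prop:defence}}\label{app:defence}

Put $c_t=a_t/v_t$. We construct coefficients $B_{st}$ satisfying \eqref{eq:rep} for $C=\{i\}$, with one further property. Whenever an arbitrary real vector $(x_t)_{t\in T_i}$ is extended by $x_s=\sum_tB_{st}x_t$ for $s\notin T_i$, we require
\begin{equation}\label{eq:extend}
\sum_{t\le\tau}c_tx_t^2\ge0\qquad\text{for all }\tau .
\end{equation}

We proceed turn by turn. A turn in $T_i$ adds a nonnegative term and needs no choice. At a turn $s\notin T_i$, the sum $A(x)=\sum_{t<s}c_tx_t^2$ is, by induction, a positive semidefinite form in $(x_t)_{t\in T_i,\,t<s}$. Let $E$ be the subspace of vectors $(m_t(u))_{t\in T_i,\,t<s}$ with $u\in V_i$. By \eqref{eq:rep}, $m_s(u)$ defines a linear functional $\lambda$ on $E$. The hypothesis at $\tau=s$ says that $|c_s|\lambda^2\le A$ on $E$.

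If $c_s\ne0$, apply the Hahn--Banach theorem with the seminorm $\sqrt{A/|c_s|}$. It extends $\lambda$ to the whole space while preserving this inequality. If $c_s=0$, take any linear extension. The coefficients of the extension are the $B_{st}$, and \eqref{eq:extend} holds at $\tau=s$.

At each turn $s\notin T_i$, use the rule of Lemma \ref{lem:transfer} for these coefficients. The function $\ell_s$ does not involve $i$'s private signals, so the rule uses only the permitted information.

Take $x_t=\eps_t$ for $t\in T_i$ and extend as above. By Lemma \ref{lem:transfer}, $2v_tD_t\ge\E x_t^2$ on $T_i$ and $2v_sD_s\le\E x_s^2$ off $T_i$. This gives the finiteness claim. The signs of the $a_t$ then give
\[
\sum_{t\le\tau}a_tD_t\ge\tfrac12\,\E\sum_{t\le\tau}c_tx_t^2\ge0 ,
\]
which proves (a). Part (b) follows from Lemma \ref{lem:transfer}(c), because $\ell_s(\hat y)=\ell_s(Y)$. \qed

\section{Proof of Theorem \ref{thm:criterion}}\label{app:criterion}

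\emph{Necessity.} Take a Nash equilibrium with truthful play, and suppose that $Q_{i\tau}(u)<0$. For $c>0$, let $i$ follow her equilibrium strategy through turn $\tau$ as though her signals were those of $Y+cu$. Afterwards let her predict $\pi$.

Through turn $\tau$, play is then the equilibrium play at the signal vector $Y+cu$. The laws of $Y+cu$ and $Y$ have the same null sets, so almost surely $p_t=N(m_t(Y)+c\,m_t(u),v_t)$ for $t\le\tau$. These turns contribute $c^2Q_{i\tau}(u)/2$ to her regret. Her own later turns contribute a finite amount independent of $c$, and the others' later turns contribute at most zero. For large $c$ her regret is negative, a contradiction.

\emph{Sufficiency.} Call a history \emph{regular} if all its predictions have the form $N(m_t(\hat y),v_t)$ for a single signal vector $\hat y$ that agrees with the public signals. By invertibility, the coordinates of $\hat y$ so far are then uniquely determined.

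After a regular history, the speaker at turn $s$ completes $\hat y$ with the true $Y_s$ and predicts $N(m_s(\hat y),v_s)$. If the first irregular prediction is made by $i$, all other experts switch to the rules of Proposition \ref{prop:defence} for $i$, with $a_t=w_{it}$. When $n\ge3$, they also state their new private signals in comments. Expert $i$ predicts $\pi$ from then on. Without deviations, play is truthful.

Suppose that $i$ alone deviates. While the history is regular, $\hat y$ agrees with $Y$ outside her private coordinates, and no other expert makes it irregular. By Proposition \ref{prop:defence}(b), the others' predictions during this phase already coincide with the rules against $i$.

Afterwards they have the information needed to apply those rules. Their signals from the regular phase can be read from $\hat y$, and later ones appear in comments. When $n=2$, the only other expert knows her own signals, so no comments are needed.

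Thus the others follow the rules at every turn. If one of $i$'s errors is infinite, $R_i=+\infty$. Otherwise Proposition \ref{prop:defence}(a) with $\tau=T$ gives $R_i\ge0$. \qed

\section{Proof of Theorem \ref{thm:two}}\label{app:two}

Let $i$ and $j$ be the two experts, in either order. They alternate, and $w_{jt}=-w_{it}$ for $t<T$.

For each $\tau$, the form $Q_{i\tau}$ is positive definite on the finite-dimensional space of vectors $(m_1(u),\dots,m_\tau(u))$ with $u\in V_i$. So for some $0<\eta\le k_T$, the inequalities \eqref{eq:criterion} for $i$ remain true when $w_{it}$ is lowered by $\eta$ at every $t\in T_i$. Proposition \ref{prop:defence} gives $j$ rules that are truthful after truthful predictions and that guarantee
\begin{equation}\label{eq:slack}
\sum_{t\le\tau}w_{it}D_t\ge\eta\sum_{t\le\tau,\ t\in T_i}D_t\qquad(\tau<T)
\end{equation}
when the errors before turn $T$ are finite.

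If $T\in T_i$, let $j$ use these rules. Then $R_j=-\sum_{t<T}w_{it}D_t$. If $T\in T_j$, let her use them before turn $T$ and then repeat $p_{T-1}$. The last turn is idle, so $D_T=D_{T-1}$ and
\[
R_j=-\sum_{t\le T-2}w_{it}D_t-(k_{T-1}-k_T)D_{T-1}.
\]
In both cases \eqref{eq:slack} yields
\begin{equation}\label{eq:safe2}
R_j\le-\eta\sum_{t\le T-2,\ t\in T_i}D_t .
\end{equation}
So this strategy is safe.

Now take any Nash equilibrium. By safety and Remark \ref{rem:finite}, both regrets are at most zero. By \eqref{eq:regret}, both are zero and $D_T=0$.

Suppose that the first turn $t$ with $D_t>0$ satisfies $t\le T-2$, and call its speaker $i$. Let $j$ follow the equilibrium, including any comments, through turn $t$, and use her safe strategy afterwards. All predictions before $t$ are truthful, so hers coincide almost surely with those of her safe strategy. Hence \eqref{eq:safe2} applies to the deviation and gives regret at most $-\eta D_t<0$. This contradicts equilibrium.

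Only $D_{T-1}$ can therefore be nonzero. The speaker at turn $T-1$ has regret $k_{T-1}D_{T-1}$, so this error vanishes too. \qed

\section{Proof of Proposition \ref{prop:stable}}\label{app:stable}

For (a) and (b), fix $s$ and use \eqref{eq:rep} with $C$ the set of all experts except $i(s)$. The speaker knows $\ell_s(Y)$. Sums below run over $t<s$ with $t\notin T_{i(s)}$.

(a) Use the rule of Lemma \ref{lem:transfer}. By the Cauchy--Schwarz inequality,
\[
D_s\le\frac{\E(\sum_tB_{st}\eps_t)^2}{2v_s}
\le\Bigl(\sum_t\frac{B_{st}^2v_t}{v_s}\Bigr)\sum_t\frac{\E\eps_t^2}{2v_t}\le K\sum_tD_t .
\]

(b) A direct calculation gives
\[
\|N(m,v)-N(m',v)\|_2^2=\frac{1-e^{-(m-m')^2/4v}}{\sqrt{\pi v}},
\]
where $\pi$ denotes the usual constant. For fixed $v$, this lies between two positive multiples of $\psi(m-m')$, where $\psi(x)=\min(1,x^2)$.

Let $\hat m_t$ be the least $m$ minimizing $\|p_t-N(m,v_t)\|_2$. It exists because the inner product of the two densities is continuous and positive in $m$ and vanishes at infinity. The triangle inequality gives $\|N(\hat m_t,v_t)-P_t\|_2\le2\|p_t-P_t\|_2$. Hence $\psi(e_t)\le C_1d(P_t,p_t)$, where $e_t=\hat m_t-m_t(Y)$.

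The speaker predicts $N(\ell_s(Y)+\sum_tB_{st}\hat m_t,v_s)$. Its divergence from $P_s$ is at most
\[
C_2\,\psi\Bigl(\sum_tB_{st}e_t\Bigr)\le C_3\sum_t\psi(e_t).
\]
The constants depend only on the forum. Taking expectations proves \eqref{eq:stable}.

(c) There are finitely many possible posteriors. Decode each earlier prediction $p_t$ of another expert as a possible value $\hat P$ of $P_t$ that minimizes $d(\hat P,p_t)$, breaking ties in a fixed order. Suppose the true value is $P\ne\hat P$, and put $M=(P+\hat P)/2$. Properness gives $S(p_t,M)\le S(M,M)$, and so
\[
d(P,p_t)\ge\tfrac12\bigl[d(P,p_t)+d(\hat P,p_t)\bigr]\ge\tfrac12\bigl[d(P,M)+d(\hat P,M)\bigr]>0 .
\]
Let $\eta>0$ be a lower bound for the last expression over all distinct pairs of possible posteriors. The probability of decoding $p_t$ wrongly is then at most $D_t/\eta$.

If some possible signal history agrees with the decoded values and with the signals she has seen, the speaker predicts its posterior. Otherwise she predicts a fixed possible posterior. When all decodings are right, invertibility shows that she predicts $P_s$. In every case her divergence is at most the largest divergence $\Delta$ between possible posteriors. A union bound gives \eqref{eq:stable} with $K=\max(1,\Delta/\eta)$. \qed

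\section{Proof of Theorem \ref{thm:main}}\label{app:main}

Since $\delta\le1/(3nK)\le1/6$, every turn $r$ satisfies
\begin{equation}\label{eq:tail}
K\sum_{s>r}k_s\le\frac{K\delta}{1-\delta}\,k_r\le\frac2{5n}\,k_r .
\end{equation}

(a) If everyone is cautious, \eqref{eq:stable} gives $D_t=0$ for all $t$ by induction. Suppose $i$ alone deviates. We may assume her errors are finite, and then all errors are finite by \eqref{eq:stable}. Put $A=\sum_{t\in T_i}k_tD_t$ and $A'=\sum_{t\notin T_i}k_tD_t$. By \eqref{eq:stable} and \eqref{eq:tail},
\[
A'\le\tfrac2{5n}(A+A')\le\tfrac15(A+A').
\]
Thus $A'\le A/4$. Since $w_{it}\ge-k_t$, we get $R_i\ge A-A'\ge\frac34A$.

(b) Under shared discounting, every $r\notin T_j$ with $r<T$ has
\[
w_{jr}\le-\frac{(1-\delta)k_r}{n-1}\le-\frac{k_r}n .
\]
Consider adapted predictions whose errors before turn $T$ are finite, and suppose that $j$ is cautious at all her turns after some $t\ge0$. By \eqref{eq:stable} and \eqref{eq:tail},
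\[
\sum_{s>t,\ s\in T_j}k_sD_s\le\frac2{5n}\sum_{r<T,\ r\notin T_j}k_rD_r .
\]
Combining the last two inequalities gives
\begin{equation}\label{eq:key}
R_j\le\sum_{s\le t,\ s\in T_j}k_sD_s-\frac1{2n}\sum_{r<T,\ r\notin T_j}k_rD_r .
\end{equation}
Taking $t=0$ proves safety. If a coalition $C$ deviates with finite errors while the rest stay cautious, all errors are finite and
\[
\sum_{i\in C}R_i=k_TD_T-\sum_{j\notin C}R_j\ge0 .
\]

(c) Take an $\epsilon$-equilibrium. Remark \ref{rem:finite} allows us to apply \eqref{eq:key} to the deviations below. Each expert could be cautious throughout, so $R_j\le\epsilon$ for every $j$. By \eqref{eq:regret},
\[
k_TD_T\le n\epsilon\qquad\text{and}\qquad R_j\ge-(n-1)\epsilon\quad\text{for every }j .
\]

Fix $t<T$ and an expert $j\ne i(t)$. Let her follow the equilibrium through turn $t$ and be cautious afterwards. This leaves $D_1,\dots,D_t$ unchanged. Her new regret is at least $R_j-\epsilon\ge-n\epsilon$. By \eqref{eq:key}, it is at most $\sum_{s<t}k_sD_s-k_tD_t/(2n)$. Therefore
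\[
k_tD_t\le2n\Bigl(n\epsilon+\sum_{s<t}k_sD_s\Bigr).
\]
The same inequality holds for $t=T$, since $k_TD_T\le n\epsilon$.

Set $A_t=n\epsilon+\sum_{s\le t}k_sD_s$. Then $A_0=n\epsilon$ and $A_t\le(2n+1)A_{t-1}$, so $k_tD_t\le n(2n+1)^t\epsilon$. When $\epsilon=0$, all errors vanish, and strict properness gives $p_t=P_t$ almost surely for every $t$. \qed

\end{document}
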